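# The noise floor of Robust SSDU with coil-combining networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust SSDU trains a Magnetic Resonance Imaging (MRI) network on noisy, sub-sampled data. With the Denoising VarNet architecture, it was reported to come close to supervised training on clean data. We show that both training methods are limited by the architecture. Suppose that the noise is white and Gaussian, and that a VarNet updates k-space through one set of coil maps computed from the calibration region. With $C$ coils, acceleration $R$ and a fraction $\gamma$ of the samples used for calibration, its expected squared k-space error is at least $1-R/C-\gamma(1-1/C)$ times the input noise energy, for all weights and depths. For networks that output a single image, the Robust SSDU correction with noise ratio $\alpha$ creates the same lower bound multiplied by $\alpha^{-4}$. For known maps, we find the exact minimum excess error over the conditional mean. For fixed band-limited maps and column-wise sampling, we determine the smallest floor of every mask, and its large-matrix limit under independent variable-density sampling. At fixed bandwidth, fitting the maps to the noise does not lower this limit. For the noisiest published experiment at $R=4$, the nominal parameters give a bound of 0.76 on the normalized error, against a reported supervised error of 0.85. A final projection removes the floor, at the cost of any signal that the maps miss.

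## I. Introduction

Accelerated MRI recovers an image from a subset of k-space, usually recorded by several receive coils. At low signal-to-noise ratio, a reconstruction method must both estimate the missing samples and denoise the acquired ones. Clean, fully sampled training data is often unavailable in this regime.

Millard and Chiew [1] addressed this with Robust SSDU, which combines Self-Supervised Learning via Data Undersampling (SSDU) [2] with Noisier2Noise [3]. They showed that a sufficiently expressive network, followed by an additive correction, returns a conditional mean of the clean k-space. In their experiments, it nearly matched a supervised benchmark. Both methods used Denoising VarNet, their modification of the end-to-end variational network [4].

Their results contain an anomaly. At the highest noise level, the benchmark has a normalized mean squared error (NMSE) of 0.414 at eight-fold acceleration and 0.850 at four-fold acceleration. The authors observe that a noisy sample can be further from the truth than zero is. This explains the behavior of the network's input. However, it does not explain the output, because a conditional mean cannot be made worse by additional data.

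This paper asks how far such errors can be reduced by better training, larger networks or better coil maps. We show that a subspace of the noise is inaccessible to the trainable modules, and we compute its size:

- Claim 1 bounds the error for arbitrary maps learned from the calibration region. It also covers the background of the magnitude image.
- Claim 2 gives the exact minimum error when the maps are known.
- Claims 3 and 4 determine the floor for band-limited maps and column-wise sampling. Under independent sampling with at least two coils, its large-matrix limit is positive at every acceleration.
- Claim 5 shows how to remove the floor without retraining.

It is well known that multi-coil data has a noise-only component orthogonal to the coil model [5], [6], and that noise biases the root-sum-of-squares (RSS) image [7]. The closest empirical study is [8], which compares VarNet with other architectures for joint denoising and reconstruction. There the output is coil-combined before evaluation, so the floor does not appear. Recent theory for self-supervised reconstruction [9], [10] concentrates on the training loss. To our knowledge, the bounds below are the first for Robust SSDU or VarNet that identify an error, avoidable by other estimators, which persists for all weights. The mathematical tools are credited where they are used.

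### A. Notation

There are $d$ pixels, $d$ k-space locations and $C$ coils. The unitary Fourier transform $F$ acts on each coil. For a set $\Omega$ of locations, $M_\Omega$ keeps those locations in every coil and sets the others to zero. The data is

$$Y=M_\Omega(Y_0+N),\qquad N\sim\mathcal{CN}(0,\sigma^2I),\tag{1}$$

where $N$ is independent of the ground truth $Y_0$. The acceleration is $R=d/|\Omega|$, the calibration region is $\Gamma\subseteq\Omega$, and the input noise energy is $\sigma^2C|\Omega|$. Masks are fixed unless stated otherwise. Random masks that are independent of $(Y_0,N)$ are covered by conditioning.

A collection of $L$ sets of coil maps is an operator $S:\mathbb C^{Ld}\to\mathbb C^{Cd}$ that acts at pixel $i$ by a $C\times L$ matrix $S_i$. The usual case is $L=1$. We write

$$A=M_\Omega FS,\qquad Q=M_\Omega-P,$$

where $P$ is the orthogonal projector onto the range of $A$. Thus $Q$ is an orthogonal projector and $QA=QFS=0$.

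## II. Theory: background

### A. Robust SSDU

Robust SSDU forms an input $\widetilde Y$ by applying a second mask $M_\Lambda$ and adding further noise of variance $\alpha^2\sigma^2$. A k-space network $f$ is trained to predict $Y$ from $\widetilde Y$. The estimate used in the experiments of [1] can be written as

$$\hat Y=f(Y)+\alpha^{-2}\big(M_\Omega f(Y)-Y\big).\tag{2}$$

The guarantee in [1] concerns the same formula with input $\widetilde Y$. Our results cover that version after replacing $\Omega$ with $\Lambda\cap\Omega$ and $\sigma^2$ with $(1+\alpha^2)\sigma^2$.

### B. Denoising VarNet

VarNet computes one set of maps from the calibration data. Each refinement module combines the coils with $S^HF^H$, applies a U-net, and returns to k-space with $FS$: see equations (10)–(12) of [4]. Denoising VarNet uses separate modules for the sampled and unsampled locations. We take both modules to have this form. Starting from $\hat y^{(0)}=Y$, the cascades are

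$$\hat y^{(k+1)}=\hat y^{(k)}-\eta_kM_\Omega(\hat y^{(k)}-Y)+M_\Omega FS\,g^D_k+(I-M_\Omega)FS\,g^R_k,\tag{3}$$

where $\eta_k$ is a scalar and $g_k^D,g_k^R$ are U-net outputs. Standard VarNet has $g_k^D=g_k^R$.

### C. Two counting results

**Result 1** (Ore [11]). *In a finite bipartite graph, a maximum matching leaves exactly $\max_V(|V|-|\mathcal N(V)|)$ left vertices unmatched. Here $V$ ranges over all sets of left vertices and $\mathcal N(V)$ is the set of their neighbors.*

**Result 2** (Warren [12], in the form given in [13]). *If $K\ge D$, then $K$ real polynomials of degree at most $\delta$ in $D$ variables realize at most $(8e\delta K/D)^D$ sign patterns in $\{-,0,+\}^K$.*

By repeating polynomials when $K<D$, the weaker bound $(8e\delta K)^D$ holds for all $K\ge1$.

## III. Theory: the noise floor

### A. Coil-combining estimates

We call an estimate *coil-combining with gain $\kappa$* if

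$$\hat Y=\kappa Y+Au+FSv,\tag{4}$$

where $\kappa$ is a real constant and $u,v$ are arbitrary random vectors. They may even depend on $Y_0$ and $N$.

If $\hat y^{(k)}=Y+Au+FSv$, then (3) adds $A\big(g_k^D-g_k^R-\eta_k(u+v)\big)+FSg_k^R$ to it. By induction, both VarNets are coil-combining with gain 1 at every depth. A network that outputs a single image $x$, as in [2], has k-space output $FSx$ and so has gain 0.

If $f$ has gain $\beta$, substitution shows that the corrected estimate (2) is coil-combining with gain

$$\kappa=\beta+(\beta-1)/\alpha^2.\tag{5}$$

VarNet therefore has $\kappa=1$ with or without the correction. A single-image network has $\kappa=-\alpha^{-2}$ after the correction.

Applying $Q$ to (4) eliminates $u$ and $v$:

$$Q(\hat Y-Y_0)=\kappa QN+(\kappa-1)QY_0.\tag{6}$$

We define the *floor* as

$$\mathcal E=\mathbb E\|Q(\hat Y-Y_0)\|_2^2\ \le\ \mathbb E\|\hat Y-Y_0\|_2^2.\tag{7}$$

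For a given gain, training can influence $\mathcal E$ only through the maps. The maps are computed from noisy data, so $Q$ and $N$ are generally dependent.

### B. Maps learned from the calibration region

We call the maps *calibrated* if $(S,Y_0,M_\Gamma N)$ is independent of $M_{\Omega\setminus\Gamma}N$. On a test scan, this holds for any map estimator whose input is $M_\Gamma Y$, including that of [4]. Let $\mathrm{RSS}(\hat Y)_i$ be the norm of the coil vector of $F^H\hat Y$ at pixel $i$.

**Claim 1.** *Every coil-combining estimate with gain $\kappa$ and $L$ sets of calibrated maps satisfies*

$$\mathcal E\ge\kappa^2\sigma^2\big[C(|\Omega|-|\Gamma|)-L(d-|\Gamma|)\big].\tag{8}$$

*For every fixed set $B$ of pixels, it also satisfies*

$$\mathbb E\sum_{i\in B}\mathrm{RSS}(\hat Y)_i^2\ge\kappa^2\sigma^2\Big[(C-L)\frac{|B|\,|\Omega\setminus\Gamma|}{d}-Ld\Big].\tag{9}$$

*Proof.* See Appendix A. ∎

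When the true image vanishes on $B$, the left side of (9) is the squared error of the RSS image on $B$. For $L=1$ and $\gamma=|\Gamma|/|\Omega|$, the ratio of the bound (8) to the input noise energy is

$$\kappa^2\big[1-R/C-\gamma(1-1/C)\big].\tag{10}$$

For instance, take 16 coils and sample 80 of 320 lines, of which 10 are calibration lines. Then VarNet's error is at least $81/128\approx63\%$ of the input noise energy. For a single-image network corrected with $\alpha=0.75$, the error is at least *twice* the input noise energy.

The calibration term in (8) cannot be improved in general. Appendix A gives a fully sampled example with equality. For $\Gamma=\emptyset$ and $\kappa=1$, Claim 3 with full bandwidth shows that the positive part of (8) is attained for every column-wise mask.

### C. The exact error with known maps

Let $\mathrm{mmse}=\mathbb E\|\mathbb E[Y_0|Y]-Y_0\|_2^2$.

**Claim 2.** *Let $S$ be one fixed set of maps, and let $Y_0=FSX$, where $X$ is square-integrable and independent of $N$. Among coil-combining functions of $Y$ with maps $S$ and gain $\kappa$,*

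$$\min\ \mathbb E\|\hat Y-Y_0\|_2^2=\mathrm{mmse}+\kappa^2\sigma^2\big(C|\Omega|-\operatorname{rank}A\big).\tag{11}$$

*The minimizer is $\mathbb E[Y_0|Y]+\kappa QN$. For $\kappa=1$, it is attained by one Denoising VarNet cascade whose modules are unrestricted functions chosen for $S$ and $\Omega$. Also for $\kappa=1$, every estimate in the class has at least $C/R$ times the mean squared error of $\mathbb E[Y_0|Y]$ on the sampled entries.*

*Proof.* See Appendix B. ∎

Once $A$ has full column rank, each additional k-space location adds $C\sigma^2$ to VarNet's floor. Additional data can therefore increase the error of an optimally trained VarNet.

Applied to $\widetilde Y$, Claim 2 shows that in this model no weights yield $\mathbb E[Y_0|\widetilde Y]$ when $C|\Lambda\cap\Omega|>d$. This is consistent with the guarantee in [1], which assumes that the network can reach the conditional mean. However, no number of parameters in the refinement modules makes that assumption true.

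### D. Band-limited maps

The bound (8) treats k-space as a whole, and gives nothing when $R\ge C/L$. Smooth maps couple only nearby frequencies, so a cluster of samples can create a floor even when the mask is sparse overall. We now compute this effect.

With column-wise sampling, a Fourier transform along the readout direction separates the model into one-dimensional problems, whose floors add. In this subsection we consider one of them, with $n$ pixels and $\Omega\subseteq\mathbb Z_n$. The maps have *bandwidth* $w\le n$ if

$$S_i(c,l)=\xi_{i,l}\sum_{k\in W}s_{c,l,k}\,\omega^{ki},\qquad W=\{0,\dots,w-1\},\quad\omega=e^{2\pi\sqrt{-1}/n}.\tag{12}$$

The arbitrary scalars $\xi_{i,l}$ absorb the normalization of the maps and the centering of the band. Maps obtained by dividing low-resolution coil images by their RSS have this form, with $w$ equal to the number of calibration lines. All maps have bandwidth $n$. Define

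$$\Delta(\Omega)=\max_{J\subseteq\Omega}\big(C|J|-L|J-W|\big),\tag{13}$$

where $J-W=\{j-k\bmod n:j\in J,\ k\in W\}$.

**Claim 3.** *Consider $L$ sets of maps of bandwidth $w$ and any $\Omega\subseteq\mathbb Z_n$.*

*(a) We have $\operatorname{rank}Q\ge\Delta(\Omega)$. If no $\xi_{i,l}$ is zero, equality holds for Lebesgue-almost every $s$.*

*(b) If the maps are calibrated, then $\mathcal E\ge\kappa^2\sigma^2\Delta(\Omega\setminus\Gamma)$.*

*(c) If $\kappa=1$ and the maps depend arbitrarily on $Y_0$ and $N$, then*

$$\mathcal E\ge\sigma^2\big[\Delta(\Omega)-2\sqrt{Ln\ell}-\ell-2\big],\qquad\ell=10CLw\log(4Cn).\tag{14}$$

*Proof.* See Appendix C. ∎

By (a), the smallest floor over fixed maps at $\kappa=1$ is exactly $\sigma^2\Delta(\Omega)$. It vanishes if and only if $L\ge C|J|/|J-W|$ for every non-empty $J\subseteq\Omega$. For unrestricted maps, this condition is $L\ge C/R$. For $C=16$ and $w=10$, any mask containing ten consecutive lines needs at least nine sets of fixed maps, whatever its acceleration.

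For random masks, the maximum in (13) has a closed-form limit. For $0\le p<1$, define $h_k(p)$ and $\varphi(p)$ by

$$\sum_{k\ge1}h_k(p)z^{k-1}=\frac1{1-p-z+pz^C},\qquad\varphi(p)=Cp-1+\frac1{h_w(p)},\tag{15}$$

and set $\varphi(1)=C-1$.

**Claim 4.** *Fix $C\ge2$ and $w$, and let $L=\kappa=1$. Sample line $j$ independently with probability $p(j/n)$, where $p:[0,1]\to[0,1]$ is Riemann integrable. However the maps of bandwidth $w$ are chosen, even with knowledge of the noise,*

$$\liminf_{n\to\infty}\frac{\mathcal E}{\sigma^2n}\ge\int_0^1\varphi(p(t))\,dt.\tag{16}$$

*For almost every fixed $s$, with no $\xi_{i,l}$ zero, the ratio converges to the right side. Moreover, $\varphi(p)>0$ for all $p>0$.*

*Proof.* See Appendix D. ∎

In this limit, the best possible estimator of band-limited maps leaves the same floor as almost any fixed choice. For $w\le C$, the formula becomes

$$\varphi(p)=Cp-1+(1-p)^w\ge(C-w)p.$$

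At least a fraction $1-w/C$ of the input noise energy then remains at every acceleration.

### E. Removing the floor

Let $\Pi$ be the orthogonal projector onto the range of $FS$. For one set of normalized maps, $\Pi=FSS^HF^H$.

**Claim 5.** *For every estimate, every choice of maps and every realization,*

$$\|\Pi\hat Y-Y_0\|_2^2\le\|\hat Y-Y_0\|_2^2-\|Q(\hat Y-Y_0)\|_2^2+\|(I-\Pi)Y_0\|_2^2.\tag{17}$$

*In the setting of Claim 2, $\Pi$ maps the minimizer to $\mathbb E[Y_0|Y]$.*

*Proof.* Let $e=\hat Y-Y_0$. By orthogonality,

$$\|\Pi\hat Y-Y_0\|_2^2=\|e\|_2^2-\|(I-\Pi)e\|_2^2+\|(I-\Pi)Y_0\|_2^2.$$

Since $Q\Pi=0$, we have $\|Qe\|_2=\|Q(I-\Pi)e\|_2\le\|(I-\Pi)e\|_2$. The last statement follows from $\Pi Q=0$ and $\Pi Y_0=Y_0$. ∎

Projecting a trained estimate thus gains at least the whole floor, and loses the signal that lies outside the coil model. The projection must come *after* the correction (2). If it comes before, then $\beta=0$ and the correction reintroduces the noise with gain $-\alpha^{-2}$. Alternatively, the input can be passed to the network output with a suitable gain. By (5), the only value that gives $\kappa=0$ is $\beta=1/(1+\alpha^2)$.

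## IV. Results

This section compares Claim 1 with Table II of [1]. We have not trained any networks, and the proofs do not depend on this comparison.

The expected NMSE of the input is $a+\nu$, where $a$ is the relative energy of the unsampled signal and $\nu$ is proportional to $\sigma^2$. The published input errors fit this form to within 0.001, with $a=0.135$ at $R=4$ and $a=0.164$ at $R=8$. We evaluate (10) with the stated 16 coils and 10 calibration lines, and assume 320 lines in total. We also evaluate the estimate $cY$ for a constant $c$. Its expected NMSE is $a+(1-c)^2(1-a)+c^2\nu$, with minimum $a+(1-a)\nu/(1-a+\nu)$.

| $R$ | $\sigma$ | Input [1] | Robust SSDU [1] | Supervised [1] | Bound (8) | Best $cY$ |
|---|---|---|---|---|---|---|
| 4 | 0.02 | 0.210 | 0.169 | 0.167 | 0.05 | 0.20 |
| 4 | 0.04 | 0.434 | 0.315 | 0.313 | 0.19 | 0.36 |
| 4 | 0.06 | 0.809 | 0.543 | 0.537 | 0.43 | 0.51 |
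| 4 | 0.08 | 1.333 | 0.862 | 0.850 | 0.76 | 0.64 |
| 8 | 0.02 | 0.207 | 0.162 | 0.160 | 0.01 | 0.20 |
| 8 | 0.04 | 0.337 | 0.224 | 0.217 | 0.05 | 0.31 |
| 8 | 0.06 | 0.554 | 0.309 | 0.301 | 0.10 | 0.43 |
| 8 | 0.08 | 0.857 | 0.423 | 0.414 | 0.18 | 0.54 |

At $R=4$ and $\sigma=0.08$, the bound accounts for about 89% of the supervised error. Multiplying the input by 0.42 gives an NMSE of 0.64. This is below the supervised benchmark, which has $2.5\times10^7$ parameters, and below the bound for its architecture.

The values of the bound are indicative because they use nominal sample counts. The fitted values of $\nu$ at the two accelerations are in the ratio 1.73 rather than 2. If the four-fold mask had $1.73\times40\approx69$ lines instead of 80, the entry 0.76 would become 0.69. The last column does not depend on these counts.

## V. Discussion and conclusions

For a VarNet with calibrated maps, a small calibration fraction and $R$ well below $C$, most of the input noise reaches the output. No choice of loss, second mask, $\alpha$ or depth prevents this. The small absolute gap between Robust SSDU and supervised training in [1] is not in question. However, the comparison above suggests that both errors contain a large common term. It would be informative to repeat the experiments with the projection of Claim 5.

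Our bounds concern multi-coil k-space, which is the primary metric of [1], and the background of the RSS image. They do not limit the coil-combined image $S^HF^H\hat Y$, since $S^HF^HQ=0$. They give no restriction on networks with a free output channel for each coil, or with unrestricted maps computed from all of the data.

Maps produced by a U-net are covered by Claim 1, but need not have the small bandwidth that Claim 4 assumes. The remainder in (14) is also too large to be useful at $n=320$, where Claim 3(b) should be used instead. An exact counterpart of (13) for two-dimensional masks remains open.

## VI. Appendices

### A. Proof of Claim 1

Replace each $S_i$ with an orthonormal basis of its column space. The ranges of $A$ and $FS$ are unchanged, and $S$ becomes an isometry with $r\le Ld$ columns. Write $M'=M_{\Omega\setminus\Gamma}$ and condition on $(S,Y_0,M_\Gamma N)$.

By (6), $Q(\hat Y-Y_0)$ is then a constant vector plus $\kappa QM'N$. Its conditional second moment is at least $\kappa^2\sigma^2\operatorname{tr}(QM')$, and

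$$\operatorname{tr}(QM')=C|\Omega\setminus\Gamma|-\operatorname{tr}P+\operatorname{tr}(PM_\Gamma).\tag{18}$$

We have $\operatorname{tr}P\le r$. Since $\|A\|\le1$, we also have $P\succeq AA^H$. Each column of $S$ is supported on one pixel, so its Fourier transform has energy $1/d$ at each location. Hence

$$\operatorname{tr}(PM_\Gamma)\ge\|M_\Gamma FS\|_F^2=r|\Gamma|/d.$$

Therefore (18) is at least $C|\Omega\setminus\Gamma|-r(1-|\Gamma|/d)$, which gives (8).

For (9), let $\Pi_B$ set the pixels outside $B$ to zero, and project each pixel $i\in B$ onto the orthogonal complement of the columns of $S_i$. The sum in (9) is at least $\|\Pi_BF^H\hat Y\|_2^2$. Since $\Pi_BS=0$,

$$\Pi_BF^H\hat Y=\kappa\Pi_BF^HY+\Pi_BF^HAu.$$

The conditional covariance of $\Pi_BF^HY$ is $\sigma^2K$, where $K=\Pi_BF^HM'F\Pi_B\preceq I$. Each diagonal pixel block of $F^HM'F$ equals $(|\Omega\setminus\Gamma|/d)I_C$, so

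$$\operatorname{tr}K\ge(C-L)|B||\Omega\setminus\Gamma|/d.$$

Let $P_B$ project onto the range of $\Pi_BF^HA$, which has dimension at most $Ld$. Applying $I-P_B$ removes $u$. The remaining second moment is at least

$$\kappa^2\sigma^2\operatorname{tr}\big((I-P_B)K\big)\ge\kappa^2\sigma^2(\operatorname{tr}K-Ld),$$

as required. ∎

*An example with equality in (8).* Take $L=\kappa=1$, full sampling, $Y_0=0$ and $\Gamma\neq\emptyset$. Let $S$ be the pixel-wise normalization of $F^HM_\Gamma Y$. Then $QM_\Gamma N=0$, $P=AA^H$ and $r=d$ almost surely, so each inequality used for (8) is an equality. The estimate $\hat Y=Y-AA^HY$ has no error beyond the floor.

### B. Proof of Claim 2

Since $QY_0=0$, (6) gives the orthogonal decomposition

$$\hat Y-Y_0=\kappa QN+\big((I-Q)\hat Y-Y_0\big).$$

The first term has second moment $\kappa^2\sigma^2\operatorname{rank}Q$. The second has second moment at least $\mathrm{mmse}$, with equality only if $(I-Q)\hat Y=\mathbb E[Y_0|Y]$.

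For attainment, let $\rho=S^HF^HY=A^HY$, which is the input of the first refinement module. We have $Y=PY+QN$ and $PY=A(A^HA)^+\rho$. The vector $QN$ is independent of $(X,PY)$, so $v=\mathbb E[X|Y]$ is a function of $\rho$. With $u=-\kappa(A^HA)^+\rho$, the estimate (4) equals $\kappa QN+\mathbb E[Y_0|Y]$. For $\kappa=1$, this is the cascade with $g_0^R=v$ and $g_0^D=u+v$.

Finally, let $\kappa=1$, $m=C|\Omega|$ and $r=\operatorname{rank}A\le d$. Let $e$ be the mean squared error of $\mathbb E[Y_0|Y]$ on $\Omega$. Comparison with the estimate $PY$ gives $e\le\sigma^2r$, so the case $r=0$ is trivial. Otherwise, the decomposition restricted to $\Omega$ gives an error of at least

$$e+\sigma^2(m-r)\ge em/r\ge eC/R.\qquad∎$$

### C. Proof of Claim 3

Let $T(s)$ be the matrix with rows $(j,c)\in\Omega\times\{0,\dots,C-1\}$ and columns $(j',l)\in\mathbb Z_n\times\{0,\dots,L-1\}$. Its entry is $s_{c,l,k}$ if $j-j'\equiv k\pmod n$ for some $k\in W$, and zero otherwise. By the convolution theorem, the range of $A$ is contained in that of $T(s)$. The ranges are equal when no $\xi_{i,l}$ is zero. Part (a) therefore follows from the next lemma.

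**Lemma 1.** *The rank of $T(s)$ is at most $C|\Omega|-\Delta(\Omega)$, with equality for almost every $s$.*

The difficulty is that entries of $T(s)$ repeat, so the terms of a minor could cancel. For non-cyclic Toeplitz matrices, such cancellation is excluded in the theory of superregular matrices [14], [15]. We borrow from [15] the idea of making one term dominant. We handle the cyclic boundary by uncrossing on the periodic lift, as in optimal transport on the circle [16].

*Proof.* The $C|J|$ rows belonging to $J\subseteq\Omega$ are supported on $L|J-W|$ columns. This proves the upper bound.

Join a row to a column when $j-j'\in W$ modulo $n$. All rows of one line have the same neighbors, so Result 1 gives a matching of size $r=C|\Omega|-\Delta(\Omega)$. Assume $r\ge1$. The minor on the rows and columns of this matching is a polynomial in $s$, so it suffices to show that it is non-zero for one $s$.

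Place the selected row $(j,c)$ at the point $j+c/C$, and the selected column $(j',l)$ at $j'+l/L$. Extend both sets of points with period $n$. This gives strictly increasing sequences $(x_a)_{a\in\mathbb Z}$ and $(y_b)_{b\in\mathbb Z}$ with $x_{a+r}=x_a+n$ and $y_{b+r}=y_b+n$. Call the pair $(a,b)$ *allowed* if

$$0\le\lfloor x_a\rfloor-\lfloor y_b\rfloor\le w-1.$$

Since $w\le n$, the non-zero terms of the Leibniz expansion correspond one-to-one to bijections $\pi:\mathbb Z\to\mathbb Z$ such that $\pi(a+r)=\pi(a)+r$ and every $(a,\pi(a))$ is allowed. At least one such bijection exists.

Fix an irrational $\theta$ and, for $t>0$, set

$$s_{c,l,k}=t^{(k+c/C-l/L-\theta)^2}.$$

The term belonging to $\pi$ is $\pm t^{e(\pi)}$, where

$$e(\pi)=\sum_{a=1}^r(x_a-y_{\pi(a)}-\theta)^2.$$

We show that $e$ has a unique minimizer.

Suppose that $\pi(a)>\pi(a+1)$, which forces $r\ge2$. Exchange these two values, and do the same at all translates by $r$. Both new differences of integer parts lie between $\lfloor x_a\rfloor-\lfloor y_{\pi(a)}\rfloor$ and $\lfloor x_{a+1}\rfloor-\lfloor y_{\pi(a+1)}\rfloor$, so the new pairs are allowed. The exponent decreases by

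$$2(x_{a+1}-x_a)(y_{\pi(a)}-y_{\pi(a+1)})>0.$$

Every minimizer is therefore increasing, and so is a shift $\pi(a)=a+h$.

Since $\sum_{a=1}^ry_{a+h}=hn+\sum_{a=1}^ry_a$, the exponents of two shifts $h\ne h'$ differ by a rational number plus $2\theta n(h-h')$. This difference is not zero. One term thus dominates as $t\to0$, and the minor is non-zero for small $t$. ∎

For (b), consider the vectors supported on $\Omega\setminus\Gamma$ that are orthogonal to the range of $M'FS$. By (a), they form a space of dimension at least $\Delta(\Omega\setminus\Gamma)$. This space lies in the ranges of both $Q$ and $M'$. Hence $\operatorname{tr}(QM')\ge\Delta(\Omega\setminus\Gamma)$, and the conditioning argument of Appendix A applies.

For (c), the projector $P(s)$ onto the range of $T(s)$ is discontinuous in $s$. We therefore discretize the operators rather than the coefficients. Uniform bounds for algebraic families of projectors are used in a similar way in [17].

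**Lemma 2.** *Let $m=C|\Omega|\ge1$, $r=m-\Delta(\Omega)$ and $Z\sim\mathcal{CN}(0,I_m)$. Then*

$$\mathbb E\sup_s\|P(s)Z\|_2^2\le(\sqrt r+\sqrt\ell)^2+2.$$

*Proof.* Set $H(s)=I-(I+T(s)T(s)^H)^{-1}$. Then $0\preceq H(s)\preceq I$ and $\operatorname{rank}H(s)\le r$. Also, $H(ts)\to P(s)$ as $t\to\infty$. It therefore suffices to bound $\mathbb E\sup_sZ^HH(s)Z$.

Write $H_{ab}=g_{ab}/g$, where $g=\det(I+TT^H)>0$. The numerators and the denominator are polynomials of degree at most $2m$ in the $D=2CLw$ real coordinates of $s$. Consider the polynomials

$$\operatorname{Re}g_{ab}-\tau g,\qquad\operatorname{Im}g_{ab}-\tau g,\qquad\tau\in m^{-2}\mathbb Z\cap[-1,1].$$

There are at most $6m^4$ of them. By Result 2, they have at most $(96em^5)^D\le(4m)^{5D}\le e^\ell$ sign patterns.

If $s$ and $s'$ share a pattern, the entries of $H(s)$ and $H(s')$ differ by at most $\sqrt2/m^2$. Hence $\|H(s)-H(s')\|\le\sqrt2/m$. Choose one matrix $H_i$ for each pattern. Since $\mathbb E\|Z\|_2^2=m$, restricting the supremum to these matrices changes its expectation by at most $\sqrt2$.

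For $0<\lambda<1$, we have $\mathbb E\exp(\lambda Z^HH_iZ)\le(1-\lambda)^{-r}$. Jensen's inequality gives

$$\mathbb E\max_iZ^HH_iZ\le\frac{\ell-r\log(1-\lambda)}\lambda\le\frac\ell\lambda+\frac r{1-\lambda}.$$

The infimum over $\lambda$ is $(\sqrt r+\sqrt\ell)^2$. ∎

When $\kappa=1$, (6) gives $\mathcal E\ge\sigma^2\big(m-\mathbb E\sup_s\|P(s)Z\|_2^2\big)$. Lemma 2 and $r\le Ln$ give (14). The case $\Omega=\emptyset$ is trivial. ∎

### D. Proof of Claim 4

The remainder in (14) is $o(n)$, uniformly in $\Omega$. There are countably many pairs $(n,\Omega)$, so almost every $s$ gives equality in Claim 3(a) for all of them. For both limit statements it is therefore enough to prove

$$\mathbb E\Delta(\Omega)/n\to\int_0^1\varphi(p(t))\,dt.\tag{19}$$

We reduce the matching to a finite dam, whose stationary law is classical [18], [19]. We include the derivation.

*Step 1: cutting the circle.* By Result 1, $\Delta$ counts the unmatched rows in a maximum matching. Relabel the columns so that the $C$ rows of line $j$ are adjacent to columns $j,\dots,j+w-1$. Cut the circle into $K$ arcs, and give each arc its own $w-1$ extra columns at its end. A matching has at most $w-1$ edges across each cut, or into each set of extra columns. The maximum matching size therefore changes by at most $K(w-1)$.

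*Step 2: a queue gives a maximum matching.* Traverse one arc, starting with an empty queue. Let $m_j$ be the indicator of $j\in\Omega$. At time $j$, add $Cm_j$ rows to the back of the queue, and reject those beyond position $w$. Then match the first waiting row, if there is one, to column $j$. Every accepted row is matched to one of its $w$ neighbors.

Consider a maximal run of matched columns during which a rejection occurs. Let $j_0$ be its first time and $j_1$ the time of its last rejection. The rows accepted during $[j_0,j_1]$ fill the columns $j_0,\dots,j_1+w-1$. These columns include all neighbors of the rows that arrived during $[j_0,j_1]$.

Let $V$ be the union of these sets of arriving rows over all such runs. Then $|V|-|\mathcal N(V)|$ is at least the total number of rejections. By Result 1, the matching is maximum.

*Step 3: constant density.* Let the density on the arc be $p<1$. The queue length after time $j$ satisfies

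$$b_j=\min\{\max(b_{j-1}+Cm_j-1,0),\,w-1\}.$$

State 0 is accessible from every state, so the stationary law is unique. Under this law, let $\Phi_k=\mathbb P[b<k]$. Then $\Phi_w=1$, $\Phi_k=0$ for $k\le0$, and

$$\Phi_k=(1-p)\Phi_{k+1}+p\,\Phi_{k+1-C},\qquad1\le k\le w-1.$$

A column is unmatched with stationary probability $\iota=(1-p)\Phi_1$.

Set $h_k=0$ for $k\le0$. Comparing coefficients in (15) shows that $(1-p)h_1=1$ and that $h_k$ obeys the same recursion as $\Phi_k$. Hence $\Phi_k=\iota h_k$ for $k\le w$, so $\iota=1/h_w$.

The number of rejections is the number of arrivals minus the number of matched columns. By the ergodic theorem for finite Markov chains, its mean per line tends to $Cp-(1-\iota)=\varphi(p)$. For $p=1$ every column is matched, and the limit is $C-1$.

*Step 4: variable density.* Steps 1–3 prove (19) for step functions. Adding or removing one line changes $\Delta$ by at most $C$. Coupling the masks of two densities $p$ and $p'$ therefore gives

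$$|\mathbb E_p\Delta-\mathbb E_{p'}\Delta|\le C\sum_j|p(j/n)-p'(j/n)|.$$

In particular, $\varphi$ is $C$-Lipschitz. Approximating $p$ by step functions proves (19) in general.

*Step 5: positivity.* Divide the lines into disjoint blocks of length $w$. A fully sampled block $J$ has $C|J|-|J-W|\ge Cw-(2w-1)\ge1$. Taking the union of all such blocks in (13) gives $\varphi(p)\ge p^w/w$, which is positive for $p>0$. ∎
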